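# Hidden Neurons for Maximal Stochastic Interaction in Boltzmann Machines and Directed Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many hidden neurons a network with $n$ binary visible neurons needs in order to approximate every local maximizer of their stochastic interaction. The weights are unrestricted and $n$ is large. For fully connected Boltzmann machines, $(2+o(1))\,n/\log_2 n$ hidden neurons are sufficient. On the other hand, $n^c$ are not, where $c>0$ is a very small absolute constant: some strict local maximizer has Kullback-Leibler divergence at least $n^{1/60}$ from every such machine. For directed acyclic networks of logistic neurons, and for Boltzmann machines without couplings between visible neurons, the required number is of order exactly $n$. If a periphery of $\lfloor\log_2 n\rfloor$ further neurons carries a uniform input, fully connected machines need between $n/(40\log_2 n)$ and $(1+o(1))\,n$ hidden neurons. The exact order for fully connected machines remains open.

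*Key words and phrases.* Stochastic interaction, Boltzmann machines, directed acyclic networks, hidden neurons, ground states, local limit theorem.

## 1 Introduction

According to the hypothesis of invariant maximization of interaction (IMI), learning drives a neural system towards distributions with locally maximal stochastic interaction (Ay, 2002b). This makes a demand on the architecture, which must be able to approach these distributions. Without constraints, a local maximizer for $n$ binary neurons is supported on at most $n+1$ configurations, and an exponential family of small dimension contains all of them in its closure (Ay, 2002a). That family is not given by a network. Ay (2002b, Section 4.2 (iii)) therefore asked which specific neural models are variable enough for the IMI optimization, and proposed the Boltzmann machine as a test case.

Several partial answers are known. Matúš and Ay (2003) lowered the dimension of the exponential family to $3n+2$. Ay and Knauf (2006) proved that pair interactions generate the *global* maximizers for binary neurons. By Kahle (2010), interactions of logarithmic order generate all distributions with at most $n+1$ configurations. If only pair interactions are available, the resource to be counted is the number of hidden neurons. Le Roux and Bengio (2008) showed that one hidden neuron per configuration, plus one, is enough. This gives the bound $n+2$.

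The lower bounds that we know of do not apply to fully connected machines with such targets. Those of Martens, Chattopadhyay, Pitassi, and Zemel (2013), Montúfar and Morton (2015), and Reinhart and De les Coves (2026) concern restricted or shallow architectures. Counting parameters gives nothing, since the visible neurons already have $n(n-1)/2$ couplings. Counting hidden states cannot give more than $\log_2(n+1)$, since a maximizer is a mixture of at most $n+1$ point masses.

In the present paper we show that fully connected machines need polynomially many hidden neurons, but fewer than linearly many. Directed acyclic networks of logistic neurons need linearly many. Thus, for the IMI optimization, symmetric recurrent coupling is more economical than any such feed-forward architecture. The main work is the polynomial lower bound. It rests on an arithmetic obstruction, which persists for arbitrary weights.

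Section 2 fixes the models. Section 3.1 relates maximizers to their second moments. Section 3.2 contains the two main theorems. Sections 3.3 and 3.4 treat intrinsic and extrinsic constraints. Section 4 discusses associative memories, the origin of the methods, and open problems. All proofs are in the Appendix.

## 2 Preliminaries: Networks with Hidden Neurons

**(i) Stochastic interaction:** Let $V$ be a set of $n$ *visible* neurons with states $\pm1$. The *stochastic interaction* of a distribution $p$ on $\{\pm1\}^V$ is
$$I^V_p:=\sum_{v\in V}H_p(v)-H_p(V),$$
where $H$ is the entropy in nats. The Kullback-Leibler divergence is denoted by $D(p\,\|\,q)$. For a *periphery* $\partial\subset V$ with input distribution $p^\partial$, let $\mathcal C(p^\partial)$ be the set of distributions with $\partial$-marginal $p^\partial$. Unless a periphery is mentioned, maximizers refer to the whole simplex.

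**(ii) Neural models:** We add $k$ *hidden* neurons with states $\pm1$ and consider three sets of visible marginals.

- $\mathcal B(n,k)$ comes from the *Boltzmann machines* $\tilde q(x,h)\propto\exp(-E(x,h))$, where $E$ is any real polynomial of degree at most two (Ackley, Hinton, & Sejnowski, 1985).
- $\mathcal R(n,k)$ comes from those machines in which $E$ contains no product of two visible variables. This includes restricted and deep Boltzmann machines.
- $\mathcal A(n,k)$ comes from arbitrary directed acyclic graphs on all $n+k$ neurons. Each neuron takes the state $+1$ with probability $(1+e^{-\ell})^{-1}$, where $\ell$ is an affine function of the states of its parents (Neal, 1992).

**(iii) Combination of (i) and (ii):** A model *captures* $p$ if $p$ lies in its closure. Let $k_{\mathcal B}(n)$, $k_{\mathcal R}(n)$, and $k_{\mathcal A}(n)$ be the least $k$ for which the respective model captures all local maximizers of $I^V$.

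**Remark 2.1.** All three models increase with $k$. The weights, and for $\mathcal A(n,k)$ also the graph, may depend on the maximizer.

## 3 The Number of Hidden Neurons

### 3.1 Maximizers and Their Moments

Part (a) of the first proposition is the geometric content of the support bound of Ay (2002b, Proposition 3.3). Part (b) supplies maximizers. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

**PROPOSITION 3.1.** *(a) Let $p$ be a local maximizer of $I^V$ in $\mathcal C(p^\partial)$, and let $\delta_{\omega_\partial}\in\mathbb R^{\operatorname{supp}p^\partial}$ be the indicator vector of the input $\omega_\partial$. Then the vectors $(\delta_{\omega_\partial},\omega_{V\setminus\partial})$, $\omega\in\operatorname{supp}p$, are linearly independent. For $\partial=\emptyset$, the support of $p$ is affinely independent.*

*(b) Let $X$ be an $N\times n$ matrix with entries $\pm1$ and zero column sums. Assume that*
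$$|X^{\top}g|^2>N|g|^2\qquad\text{for all nonzero } g\perp\mathbf 1.\tag{1}$$
*Then the rows of $X$ are distinct, and the uniform distribution on them is a strict local maximizer of $I^V$.*

Let $p$ be uniform on $Z\subset\{\pm1\}^n$. For a *labelling* $h:Z\to\{\pm1\}^k$, let $p^h$ be the distribution of $(z,h(z))$. A distribution $p^*$ on $\{\pm1\}^{n+k}$ *matches* $p^h$ if both have the same first and second moments.

**PROPOSITION 3.2.** *(a) For every $q\in\mathcal B(n,k)$ there is a labelling $h$ such that every $p^*$ matching $p^h$ satisfies*
$$D(p\,\|\,q)\ge H(p^*)-k\ln2-\ln|Z|.$$

*(b) If $\mathcal B(n,k)$ captures $p$, then there is a labelling $h$ such that the visible marginal of every $p^*$ matching $p^h$ is supported in $Z$.*

**EXAMPLE 3.3.** (PARITY) Let $Z$ consist of the four configurations $(x,x)\in\{\pm1\}^6$ with $x_1x_2x_3=1$. By Proposition 3.1 (b), the uniform distribution on $Z$ is a strict local maximizer. The four configurations with $x_1x_2x_3=-1$ have the same first and second moments, so a hidden neuron is needed.

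One is enough. The barycentric coordinates of the four wrong configurations with respect to $Z$ are the permutations of $(\frac12,\frac12,\frac12,-\frac12)$. Hence the affine function with values $1,1,1,-1$ on $Z$ takes only the values $0$ and $2$ on them. A quadratic penalty that ties this function to a hidden neuron excludes all four.

### 3.2 Fully Connected Boltzmann Machines

In Example 3.3 the hidden neuron tests whether an affine function has the value $\pm1$. In a large system, one such test can supply about $\frac12\log_2 n$ bits of information.

**THEOREM 3.4.** *There is a nondecreasing function $k_0(N)\le(2+o(1))\,N/\log_2N$ with the following property. For every $n$, the model $\mathcal B(n,k_0(N))$ captures every distribution whose support is affinely independent and has at most $N$ points. In particular,*
$$k_{\mathcal B}(n)\le(2+o(1))\frac{n}{\log_2n}.$$

The next theorem is the main result.

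**THEOREM 3.5.** *Let $c=1/30000$. For every sufficiently large $n$ there is a strict local maximizer $p$ of $I^V$, uniform on its support, such that*
$$D(p\,\|\,q)\ge n^{1/60}\qquad\text{for all } q\in\mathcal B(n,k),\ k\le n^c.$$
*In particular, $k_{\mathcal B}(n)>n^c$.*

No attempt has been made to optimize the exponents. Informally:

> *A Boltzmann machine can reach all local maximizers with a vanishing proportion of hidden neurons, but their number must grow like a power of the system size.*

The maximizer in Theorem 3.5 contains a block of neurons that is uncorrelated with the remaining ones. Given any labelling by few hidden neurons, we resample this block with large entropy and preserve every first and second moment exactly. Proposition 3.2 (a) then applies.

Both theorems can be restated for ground states, that is, for the minimizers of $E$.

**COROLLARY 3.6.** *Every affinely independent set $Z\subset\{\pm1\}^n$ is the projection of the set of ground states of a quadratic energy with $k_0(|Z|)$ hidden neurons. For large $n$, some affinely independent $Z$ has no such representation with at most $n^c$ hidden neurons.*

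### 3.3 The Intrinsic Constraints

The saving in Theorem 3.4 is lost if the network is acyclic, or if the visible neurons are not coupled to each other.

**THEOREM 3.7.** *There is a constant $c'>0$ such that, for all sufficiently large $n$,*
$$c'n\le k_{\mathcal A}(n)\le n,\qquad c'n\le k_{\mathcal R}(n)\le n+2.$$

Thus $k_{\mathcal A}(n)$ and $k_{\mathcal R}(n)$ exceed $k_{\mathcal B}(n)$ by at least a factor of order $\log n$. The bound for $\mathcal A(n,k)$ allows any depth and any directed connections among the visible neurons.

### 3.4 The Extrinsic Constraint

With a small periphery, the number of hidden neurons can be determined up to a logarithmic factor. In this subsection, $n$ counts the visible neurons outside the periphery.

**THEOREM 3.8.** *(a) If $M=|\operatorname{supp}p^\partial|$, then Boltzmann machines with $M+k_0(M+n)$ hidden neurons capture all local maximizers of $I^V$ in $\mathcal C(p^\partial)$.*

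*(b) Let $|\partial|=\lfloor\log_2n\rfloor$, let $p^\partial$ be uniform, and let $n$ be large. Then Boltzmann machines with at most $n/(40\log_2n)$ hidden neurons fail to capture some global maximizer in $\mathcal C(p^\partial)$.*

In the situation of (b), part (a) gives the upper bound $(1+o(1))\,n$.

## 4 Discussion

### 4.1 More on Associative Memories and on the Methods

The projection rule makes any linearly independent patterns ground states of a network without hidden neurons (Personnaz, Guyon, & Dreyfus, 1985; Kanter & Sompolinsky, 1987). All other configurations in their span become ground states too. For random patterns there are typically none apart from the negatives. Odlyzko (1988) proved this for up to $n-10n/\log n$ patterns, and Xie (2026) for up to $n-1$. Corollary 3.6 addresses the worst case, where no choice of couplings removes the spurious ground states unless polynomially many neurons are added.

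Several ingredients of the proofs have earlier sources.

- The energy in Theorem 3.4 combines the projection rule with random linear tests, as in the coin-weighing problem (Erdős & Rényi, 1963).
- Labellings are the auxiliary maps of Moore, Richey, and Martin (2025).
- Fourier inversion on a lattice with short decoding vectors follows Kuperberg, Lovett, and Peled (2017).
- The volume potential in Lemma 5.2 is modelled on outlier removal (Dunagan & Vempala, 2004).
- Threshold counting, used in Theorem 3.7, was applied to hidden neurons by Montúfar and Morton (2015).

The additional difficulty in Theorem 3.5 is that the linear constraints come from an arbitrary labelling. They must first be regularized before a local limit theorem holds.

### 4.2 Some Problems and Comments

**(i) The exact order:** There is a large gap between Theorems 3.4 and 3.5. We conjecture that $k_{\mathcal B}(n)$ has order $n/\log n$. Theorem 3.8 (b) reaches this order, but only in the presence of a periphery.

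**(ii) Explicit maximizers:** The maximizer in Theorem 3.5 is obtained by a random construction. It would be interesting to have an explicit one, for instance from a Hadamard matrix.

**(iii) Learning:** The results concern representation. They do not say which maximizers the natural gradient flow reaches, or whether a local rule finds the weights of Theorem 3.4.

## 5 Appendix: Proofs

**PROOF OF PROPOSITION 3.1.** (a) A linear dependence gives a segment in $\mathcal C(p^\partial)$ with midpoint $p$ on which all one-neuron marginals are constant. On this segment $I^V$ is strictly convex, so $p$ is not a local maximizer.

(b) Applying (1) to the difference of two unit vectors shows that two rows differ in more than $N/2$ positions. Let $p$ be uniform on the rows. For $p'=(\mathbf 1+g)/N$ with $g\perp\mathbf 1$, Taylor expansion gives
$$I^V_{p'}-I^V_p=-\frac{|X^\top g|^2-N|g|^2}{2N^2}+O(|g|^3).$$
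This is negative for small $g\ne0$.

Every distribution near $p$ has the form $(1-\varepsilon)p'+\varepsilon p''$, where $p''$ vanishes on the rows. Its entropy is at least $(1-\varepsilon)H(p')+\varepsilon\ln(1/\varepsilon)$. The marginal entropies are Lipschitz near $p$. So its interaction is at most $I^V_{p'}+O(\varepsilon)-\varepsilon\ln(1/\varepsilon)$. □

**PROOF OF PROPOSITION 3.2.** If $\tilde q$ is a Boltzmann machine, then $\ln\tilde q$ is quadratic. For every $p^*$ matching $p^h$, this implies
$$\mathbb E_{p^h}\ln\tilde q=\mathbb E_{p^*}\ln\tilde q\le-H(p^*).\tag{2}$$

(a) Let $\tilde q$ have marginal $q$, and let $h(z)$ maximize $\tilde q(z,\cdot)$. Then $q(z)\le2^k\tilde q(z,h(z))$. Insert this and (2) into $D(p\,\|\,q)=-\ln|Z|-\mathbb E_p\ln q$.

(b) Choose machines that converge to a joint distribution $\tilde p$ with marginal $p$. Choose $h$ with $\tilde p(z,h(z))>0$ for all $z\in Z$. The left-hand side of (2) stays bounded along the sequence. Hence $\operatorname{supp}p^*\subset\operatorname{supp}\tilde p$. □

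**PROOF OF THEOREM 3.4.** Let $Z=\operatorname{supp}p$ and $|Z|\le N$. Extend the barycentric coordinates on $\operatorname{aff}Z$ to an affine map $\lambda:\mathbb R^n\to\mathbb R^Z$. Call $x\in\{\pm1\}^n$ *spurious* if $x\in\operatorname{aff}Z\setminus Z$. In that case $\lambda(x)$ has $s\ge2$ nonzero entries.

An affine subspace of dimension $d$ contains at most $2^d$ points of the cube, because some $d$ coordinates are injective on it. So there are at most $2^N$ spurious points, and at most $\binom Ns2^s$ for a given $s$.

Let $b$ be uniform in $\{\pm1\}^Z$. By Erdős (1945), a sum of $s$ nonzero real numbers with independent uniform signs takes any given value with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}$. Hence, for spurious $x$,
$$\Pr\big(b\cdot\lambda(x)\in\{\pm1\}\big)\le\min\{3/4,\ 2/\sqrt s\}.$$
For $s=2$ we have used that the probability is exactly $1/2$, since the two entries are nonzero and sum to $1$.

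Take independent $b_1,\dots,b_k$, and put $s_0=\lceil N/(\log_2N)^2\rceil$. The expected number of spurious points that pass all $k$ tests is at most
$$(2eN/s_0)^{s_0}(3/4)^k+2^N(2/\sqrt{s_0})^k.$$
For fixed $\varepsilon>0$ and $k=\lceil(2+\varepsilon)N/\log_2N\rceil$, this tends to zero. For small $N$, any $k$ with $2^N(3/4)^k<1$ will do.

Fix tests that no spurious point passes. The quadratic polynomial
$$E(x,h)=\operatorname{dist}(x,\operatorname{aff}Z)^2+\sum_{l=1}^k\big(b_l\cdot\lambda(x)-h_l\big)^2\tag{3}$$
vanishes on the cube exactly at the points $(z,b_1(z),\dots,b_k(z))$, $z\in Z$. As $\beta\to\infty$, the visible marginals of the machines with energy $\beta E-\sum_z\lambda_z(x)\ln p(z)$ converge to $p$. Define $k_0(N)$ as the least $k$ for which such tests exist for all $n$ and all affinely independent $Z$ with $|Z|\le N$. The bound on $k_{\mathcal B}(n)$ follows from Proposition 3.1 (a). □

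The proof of Theorem 3.5 needs five lemmas. Let $t$ be a sufficiently large integer, and set
$$j=t^{16},\qquad r=j^{30},\qquad f=r/t^9,\qquad s=3j^5,\qquad\tau=3j/r.$$
All implied constants are absolute. For $S\subset[r]=\{1,\dots,r\}$ we regard $\mathbb R^S$ as a subspace of $\mathbb R^r$. The unit vectors are $e_i$, and $P_W$ is the orthogonal projection onto $W$. The covolume of a lattice is measured in its linear span.

To every pair $\{i,i'\}\subset[r]$ we assign $r^3$ vectors in $\{\pm1\}^r$, called *seeds*. Let $g_{ii'}$ be the sum of $a_ia_{i'}$ over the seeds $a$ whose pair is disjoint from $\{i,i'\}$.

A set $J$ of seeds and a set $F\subset[r]$ are *admissible* if $|J|\le j$ and $|F|\le f$. We then write $S=[r]\setminus F$ and $W=W(J,F)=\operatorname{span}J+\mathbb R^F$.

**LEMMA 5.1.** *The seeds can be chosen so that $|g_{ii'}|<r^3$ for all pairs, and so that the following holds for all admissible $J,F$.*

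*(a) For $i\in S$ and every seed $a\notin J$, we have $|P_We_i|^2\le2j/r$ and $|(P_Wa)_i|\le1/16$.*

*(b) $W^\perp$ is spanned by integer vectors of $\ell_1$-norm at most $s$.*

*(c) For $F_0\subset F$, we have $W(J,F)\cap\mathbb Z^r=\big(W(J,F_0)\cap\mathbb Z^r\big)+\mathbb Z^F$.*

PROOF. Choose the seeds independently and uniformly. There are at most $r^5$ of them. By Hoeffding's inequality, with probability tending to one, all $|g_{ii'}|<r^3$ and all distinct seeds satisfy $|a\cdot a'|\le\sqrt r\ln r$.

Consider a matrix formed by at most $j+1$ seeds and at most $f$ coordinates. Its operator norm exceeds $u$ with probability at most $2\cdot9^{j+1+f}e^{-u^2/8}$, by Hoeffding's inequality on $1/4$-nets of the two unit spheres. There are $e^{O(f\ln r)}$ such matrices. So we may assume that all have squared norm at most $f\ln^2r$. Consequently, the Gram matrix of any $j+1$ or fewer seeds, restricted to $S$, differs from $rI$ by at most $2f\ln^2r$ in norm.

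(a) Let $A$ be the $J\times S$ matrix of seeds, with columns $A_i$. Then $|A_i|^2\le j$, $\|(AA^\top)^{-1}\|\le2/r$, and $|Aa_S|\le2f\ln^2r$. Therefore
$$|P_We_i|^2=A_i^\top(AA^\top)^{-1}A_i\le\frac{2j}r,\qquad|(P_Wa)_i|=|A_i^\top(AA^\top)^{-1}Aa_S|\le\frac{4\ln^2r}{t}.$$

For (b) and (c) we construct, for each $a\in J$, a vector $w_a\in\mathbb Z^S$ with
$$a\cdot w_a=2,\qquad a'\cdot w_a=0\ \ (a'\in J\setminus\{a\}),\qquad\|w_a\|_1\le2j^4.$$
Fix $J,F,a$ and condition on the other seeds. Since $2^{j^2}>(2j^2+1)^j$, any $j^2$ coordinates support a nonzero vector with entries in $\{0,\pm1\}$ that is orthogonal to $J\setminus\{a\}$. So all but fewer than $j^2$ indices $i\in S$ occur as the last nonzero position of such a vector $w^i$, supported in $S$ and with at most $j^2$ nonzero entries. This gives at least $r/2$ vectors $w^i$.

Reveal the entries of $a$ in order. Given the entries before $i$, the number $a\cdot w^i$ is uniform on two integers that differ by $2$. Hence, for each $d\in\{3,\dots,j^2\}$, all these numbers are divisible by $d$ with probability at most $2^{-r/2}$. There are only $2^{o(r)}$ choices of $J,F,a,d$. We may thus assume that the greatest common divisor of the numbers $a\cdot w^i\in[-j^2,j^2]$ is always $1$ or $2$.

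Write $2$ as a sum of terms $\pm a\cdot w^i$, with as few terms as possible. Order the sum by taking a positive term when the partial sum is at most $2$, and a negative term otherwise. The partial sums lie in $[3-j^2,j^2+2]$, and they are distinct by minimality. So there are at most $2j^2$ terms, and the corresponding sum of vectors $\pm w^i$ is $w_a$.

(b) The map $x\mapsto2x-\sum_{a\in J}(a\cdot x)w_a$ sends $\mathbb R^S$ onto $W^\perp$. The images of the unit vectors have $\ell_1$-norm at most $2+2j^5\le s$.

(c) Let $x\in\mathbb Z^r$ agree with $\sum_{a\in J}c_aa$ outside $F$. Then $2c_a=x\cdot w_a\in\mathbb Z$. So all entries of $\sum c_aa$ are congruent modulo $1$, and hence they are all integers. □

Fix such seeds. For a seed $a$ with pair $\{i,i'\}$ and for $\sigma,\sigma'\in\{\pm1\}$, replace $a_i,a_{i'}$ by $\sigma,\sigma'$. List the resulting vector and its negative, each $r^3-\sigma\sigma'g_{ii'}$ times. Doing this for all seeds and signs gives a matrix $Y$ with $M\le4r^8$ rows $y$. Writing $\langle\cdot\rangle$ for the average over the rows, we have
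$$\langle y\rangle=0,\qquad\langle yy^\top\rangle=I.\tag{4}$$
Indeed, consider the entry $(i,i')$ of $Y^\top Y$. A seed whose pair is disjoint from $\{i,i'\}$ contributes $8r^3a_ia_{i'}$. A seed whose pair shares one index with it contributes $0$. Each of the $r^3$ seeds of $\{i,i'\}$ contributes $-8g_{ii'}$. The total is zero.

**LEMMA 5.2.** *Let $v_1,\dots,v_k\in\mathbb Z^r$ with $k\le t$ and $\|v_l\|_\infty\le r^{17}$. Then these vectors lie in a rational subspace $U=\mathbb R^F\oplus U_0$, where $|F|\le f$ and $U_0\subset\mathbb R^S$, $S=[r]\setminus F$, with the following properties. Put $P=P_{U_0}$.*

*(i) $\dim U_0\le j$, and $U_0\cap\mathbb Z^S$ has covolume at most $e^{jt}$.*

*(ii) $|Pe_i|^2\le\tau$ for all $i\in S$.*

*(iii) Every row $y$ of $Y$ satisfies $y\in U$ or $\|Py\|_\infty\le1/4$.*

*(iv) If $\alpha\in U_0$ and $b\in\mathbb Z^S$ satisfy $|\alpha-b|\le j$ and $\|\alpha-b\|_\infty\le1/2$, then $b\in U_0$.*

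PROOF. We enlarge $J$, $F$, and a rational subspace $U\supset W(J,F)$ step by step. We start with $J=F=\emptyset$ and $U=\mathcal V:=\operatorname{span}\{v_1,\dots,v_k\}$. Throughout, $U_0=U\cap\mathbb R^S$. The estimates below hold as long as $J,F$ are admissible, and Step 5 shows that they remain so.

*Step 1: A potential.* Let $G=U\cap W^\perp$, and let $\Gamma=P_{W^\perp}(U\cap\mathbb Z^r)$, a lattice of full rank in $G$. Define
$$\Phi=\ln\operatorname{covol}\Gamma+2\dim G\,\ln s.$$
Elements of $\Gamma$ have integer inner products with the spanning vectors of Lemma 5.1 (b). So every nonzero element has length at least $1/s$. Pair a basis of $\Gamma$ with $\dim G$ of these vectors whose projections onto $G$ are independent. The determinant is a nonzero integer, which gives $\operatorname{covol}\Gamma\ge s^{-\dim G}$. Thus $\Phi\ge0$. Initially $\Phi=O(t\ln t)$.

To *adjoin* a seed or a unit vector $x$ means to add it to $J$, or its index to $F$, and to replace $U$ by $U+\mathbb Rx$. Suppose $x\notin W$, and put
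$$\beta=\frac{|P_Gx|^2}{|P_{W^\perp}x|^2}\ge\frac{|P_Gx|^2}{|x|^2}.$$
The new $G$ is the orthogonal projection of the old one along $P_{W^\perp}x$.

- If $\beta<1$, this projection is injective on $G$, multiplies volumes by $\sqrt{1-\beta}$, and maps the old $\Gamma$ onto a sublattice of the new one. So $\Phi$ falls by at least $\beta/2$ plus the logarithm of the index of this sublattice.
- If $\beta=1$, then $\dim G$ falls by one, and the covolume is divided by the length of a nonzero element of $\Gamma$. So $\Phi$ falls by at least $\ln s$.

*Step 2: The rules.* Apply the first of the following rules that is applicable, and repeat.

1. If $|P_Ge_i|^2>t^{12}/r$ for some $i$, adjoin $e_i$.
2. If $|P_Ga|^2>r/t^{13}$ for some seed $a$, adjoin $a$ and the two unit vectors of its pair.
3. If (iv) fails for some $\alpha,b$, put $\delta=\alpha-b$ and $F'=\{i:|\delta_i|>j^{-6}\}$, so that $|F'|\le j^{14}$. Adjoin all $e_i$, $i\in F'$. If afterwards $b\notin U$, replace $U$ by $U+\mathbb Rb$. We call this last operation an *extension*.

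Rule 1 lowers $\Phi$ by at least $t^{12}/(2r)$, and Rule 2 by at least $1/(2t^{13})$. An extension raises $\Phi$ by at most $\ln j+2\ln s$, since $\operatorname{dist}(b,U)\le j$. Whenever Rule 1 is not applicable, (ii) holds, because $P_U=P_W+P_G$ and Lemma 5.1 (a) applies.

*Step 3: Rule 3 without an extension lowers $\Phi$ by at least $\ln2$.* Suppose not. By Step 1, no dimension was lost and all indices were $1$. Since $b$ lies in the new $U$, Lemma 5.1 (c) gives $b=b_1+b'$, with $b_1$ an integer vector of the old $U$ and $b'\in\mathbb Z^{F'}$. Here $b'\neq0$, because $b$ was not in the old $U_0$.

The vector $u=\alpha-b_1=\delta+b'$ lies in the old $U_0$. By (ii), $\|u\|_\infty\le\sqrt\tau\,|u|$. Hence $|u|^2\le j^2+j^{14}\tau|u|^2$. This yields $|u|\le2j$ and $\|u\|_\infty<1/2$. But $|u_i|\ge1/2$ wherever $b'_i\ne0$, a contradiction.

*Step 4: There are fewer than $t^2$ extensions.* Let $b_1,b_2,\dots$ be the vectors of the extensions made so far, and let $W_1\subset W_2\subset\cdots$ be the spaces $W$ at those moments. Then $b_l$ does not lie in
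$$\mathcal V+W_l+\operatorname{span}\{b_1,\dots,b_{l-1}\},$$
but it is within $\ell_\infty$-distance $j^{-6}$ of this space. It follows that
$$w\in\mathbb Z^r\cap\mathcal V^\perp\cap W_l^\perp,\quad\|w\|_1<j^6\qquad\Longrightarrow\qquad w\perp b_1,\dots,b_l.\tag{5}$$
Indeed, the integers $w\cdot b_1,w\cdot b_2,\dots$ are successively seen to have absolute value less than $1$.

By Lemma 5.1 (b), there are linearly independent integer vectors $x_1,x_2,\dots$ of $\ell_1$-norm at most $s$ such that each $W_l^\perp$ is spanned by an initial segment. Call an index $m$ *bound* if $\mathcal V^\perp$ contains a signed sum $\rho_m$ of at most $t^2$ distinct vectors from this list whose last term is $x_m$. Otherwise call $m$ *free*. Since $2^{t^2}>(2t^2sr^{17}+1)^t$, the pigeonhole principle shows that fewer than $t^2$ indices are free.

Within the segment for $W_l^\perp$, the free $x_m$ and the $\rho_m$ form a basis of $W_l^\perp$. By (5), these $\rho_m$ are orthogonal to $b_1,\dots,b_l$. Suppose that $(b_l\cdot x_m)_{m\text{ free}}$ were a linear combination of the corresponding vectors for $b_1,\dots,b_{l-1}$. Then $b_l$ minus the same combination of $b_1,\dots,b_{l-1}$ would lie in $W_l$, which is impossible. So these vectors are linearly independent, and there are fewer than $t^2$ of them.

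*Step 5: Termination.* The initial value of $\Phi$ and all its increases add up to $O(t^2\ln t)\le t^3/8$. Thus Rules 1, 2, and 3 are used at most $f/4$, $j/4$, and $t^3$ times, respectively. This gives
$$|J|\le j/4,\qquad|F|\le f/4+j/2+t^3j^{14}\le f/2.$$
One further step cannot leave the admissible range. By induction the process stays admissible, and it terminates.

At the end, (ii) and (iv) hold. For (i), we have $\dim U_0\le j/4+t+t^2\le j$ and
$$\operatorname{covol}(U_0\cap\mathbb Z^S)=\operatorname{covol}(W\cap\mathbb Z^r)\operatorname{covol}\Gamma\le r^{j/2}e^{t^3}\le e^{jt}.$$
For (iii), the rows obtained from seeds in $J$ lie in $W$. For any other seed $a$ and $i\in S$,
$$|(Pa)_i|\le|(P_Wa)_i|+|P_Ga|\,|P_Ge_i|\le1/16+t^{-1/2}.$$
Changing two entries of $a$ changes $(Pa)_i$ by at most $4\tau$. □

In the next lemma, $S$, $U_0$, and $P$ are as in Lemma 5.2, and $L=U^\perp\subset\mathbb R^S$.

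**LEMMA 5.3.** *Let $y\in\{\pm1\}^S$ and $\mu\in y+L$, and assume that $\nu:=\mu-y/4$ satisfies $\|\nu\|_\infty\le1/4$. Let $x\in\{\pm1\}^S$ have independent entries with means $\mu_i$, and condition on the event $x-y\in L$. Under the conditional distribution:*

*(a) every point has probability at most $e^{-r/4}$;*

*(b) $\mathbb Ex_i=\mu_i+O(j^4\tau)$;*

*(c) for $i\ne l$,*
$$\operatorname{Cov}(x_i,x_l)=-\tfrac{15}{16}P_{il}+O\big(j^5\tau^{3/2}+\tau|\nu_i|+\tau|\nu_l|+\tau^2\|\nu\|_1\big).$$

PROOF. Let $\mathbb T=U_0/\pi(U_0\cap\mathbb Z^S)$, a torus of volume at most $\pi^je^{jt}$. Since $x-y\in2\mathbb Z^S$, and $\alpha\cdot y=\alpha\cdot\mu$ for $\alpha\in U_0$, we have
$$\operatorname{vol}(\mathbb T)\,1_{\{x-y\in L\}}=\int_{\mathbb T}e^{\mathrm i\alpha\cdot(x-\mu)}\,d\alpha.\tag{6}$$
We multiply (6) by $1$, by $x_i-\mu_i$, or by $(x_i-\mu_i)(x_l-\mu_l)$, and take unconditioned expectations.

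Put $d_i=1-\mu_i^2\in[\frac34,1]$ and $\psi_i(\theta)=\mathbb Ee^{\mathrm i\theta(x_i-\mu_i)}$. Then $|\psi_i(\theta)|^2=1-d_i\sin^2\theta$, and so
$$|\psi_i(\theta)|\le\exp\big(-\operatorname{dist}(\theta,\pi\mathbb Z)^2/7\big).$$
By (ii), the ball $B=\{\alpha\in U_0:|\alpha|\le j\}$ satisfies $\|\alpha\|_\infty\le j\sqrt\tau$ and embeds in $\mathbb T$. By (iv), applied to $\alpha/\pi$, every point of $\mathbb T$ outside its image has distance greater than $j$ from $\pi\mathbb Z^S$. These points contribute $O(\pi^je^{jt-j^2/7})\le e^{-j^2/8}$ to each of the three integrals.

On $B$ we have $\sum_i|\alpha_i|^3\le j^3\sqrt\tau=o(1)$. With $\Delta=\operatorname{diag}(d_i)$, this gives
$$\prod_i\psi_i(\alpha_i)=e^{-\alpha^\top\Delta\alpha/2}\big(1+O(j^3\sqrt\tau)\big).$$
Inserting a factor $x_i-\mu_i$ multiplies this expression by $\mathrm id_i\alpha_i+O(\alpha_i^2)$. The integral of $e^{-\alpha^\top\Delta\alpha/2}$ over $U_0$ is at least $1$. Since $\dim U_0\le j$, the corresponding Gaussian distribution has mass and second moments $e^{-\Omega(j^2)}$ outside $B$.

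The conditioning event therefore has probability at least $(2\pi^je^{jt})^{-1}$. Each point has unconditioned probability at most $(3/4)^{|S|}$, and $\ln(4/3)>1/4$. This proves (a).

With one inserted factor, the main term is odd in $\alpha$ and integrates to zero. The remainder is $O(j^4\tau)$ after normalization. This proves (b).

With two inserted factors, and using (b), we obtain
$$\operatorname{Cov}(x_i,x_l)=-d_id_l\Sigma_{il}+O(j^5\tau^{3/2}).$$
Here $\Sigma=R(R^\top\Delta R)^{-1}R^\top$, where the columns of $R$ are an orthonormal basis of $U_0$. The rows of $R$ have squared length at most $\tau$, and $d_i=\frac{15}{16}+O(|\nu_i|)$. So $\|R^\top\Delta R-\frac{15}{16}I\|=O(\tau\|\nu\|_1)$, while $\|(R^\top\Delta R)^{-1}\|\le4/3$. Hence $\Sigma_{il}=\frac{16}{15}P_{il}+O(\tau^2\|\nu\|_1)$, and (c) follows. □

**LEMMA 5.4.** *Let $v_1,\dots,v_k$ be as in Lemma 5.2. Then there are a matrix $T$ with $Tv_l=v_l$ for all $l$, and distributions $K_y$ on $\{\pm1\}^r$ for the rows $y$ of $Y$, such that*
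$$\mathbb E_{K_y}x=Ty,\qquad\big\langle\mathbb E_{K_y}xx^\top\big\rangle=I,\qquad\langle H(K_y)\rangle\ge r/5.$$

PROOF. Take $U$ from Lemma 5.2 and put $Q=I-P_U$. Let $\mathcal K$ be the compact convex set of symmetric matrices $\Xi=Q\Xi Q$ with zero diagonal and with all entries bounded by $r^{-5/4}$ in absolute value. For $\Xi\in\mathcal K$ define
$$T=P_U+\tfrac14Q+\Xi.$$
This matrix fixes $U$ pointwise. For a row $y\in U$, let $K_y$ be the point mass at $y$. By (4), $\langle|Py|^2\rangle=\dim U_0$, so these rows form a fraction at most $j/|S|\le\tau$.

Let $y\notin U$. We keep its coordinates in $F$ and resample those in $S$. For $\eta\in L$ with $\|\eta\|_\infty\le\sqrt\tau$, put $\mu=(Ty)_S-\eta$. Then $\mu\in y_S+L$, and
$$\nu=\mu-\tfrac14y_S=\tfrac34Py+\Xi y-\eta\tag{7}$$
has $\|\nu\|_\infty\le\frac3{16}+r^{-1/4}+\sqrt\tau\le\frac14$. So Lemma 5.3 applies.

By Lemma 5.3 (b), the continuous map $\eta\mapsto\mathbb Ex-\mu$ sends the set of allowed $\eta$ into itself. By Brouwer's theorem it has a fixed point. At this point the conditional distribution has mean exactly $Ty$, and we call it $K_y$.

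This distribution is an exponential tilt of the uniform distribution on $(y+L)\cap\{\pm1\}^r$. It is therefore the unique distribution of maximal entropy on this set with mean $Ty$. In particular it does not depend on the choice of the fixed point. By compactness, it depends continuously on $\Xi$. Lemma 5.3 (a) gives $\langle H(K_y)\rangle\ge(1-\tau)r/4\ge r/5$.

It remains to choose $\Xi$. Let $C$ be the average of the covariance matrices of the $K_y$. Then $C=QCQ$, and (4) gives
$$\big\langle\mathbb E_{K_y}xx^\top\big\rangle=T^2+C=I+\tfrac12\big(\Xi-\Psi(\Xi)\big),\qquad\Psi(\Xi):=2\big(\tfrac{15}{16}Q-C-\Xi^2\big).\tag{8}$$
We claim that $\Psi$ maps $\mathcal K$ into itself. Clearly $\Psi(\Xi)$ is symmetric and equals $Q\Psi(\Xi)Q$. Its diagonal vanishes, because the left-hand side of (8) has diagonal entries $1$.

For the other entries, set $\nu=0$ on the rows in $U$. By (4) and (7),
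$$\langle\nu_i^2\rangle\le3\big(\tau+r^{-3/2}+\tau\big)\le9\tau.$$
Now average Lemma 5.3 (c), noting that the rows in $U$ add an error of at most $\tau^2$. For $i\ne l$ in $S$ we get
$$C_{il}+\tfrac{15}{16}P_{il}=O(j^5\tau^{3/2})=O(r^{-77/60}).$$
Moreover $Q_{il}=-P_{il}$ and $|(\Xi^2)_{il}|\le r^{-3/2}$. Thus $\Psi(\Xi)_{il}=o(r^{-5/4})$, which proves the claim.

By Brouwer's theorem, $\Psi$ has a fixed point. There, (8) equals $I$. □

**LEMMA 5.5.** *For every $n\ge r^{57}$ there is an $N\times n$ matrix $X$ with $N=2M^2$ that satisfies the assumptions of Proposition 3.1 (b) and has the following form. Let $Y'$ be obtained from $Y$ by repeating each row $2M$ times. Every column of $Y'$ occurs in $X$, and every column of $X$ is either a copy of a column of $Y'$ or orthogonal to all of them.*

PROOF. Index the rows by $(\rho,m)\in[M]\times[2M]$, and call the rows with a given $\rho$ a *class*. By (4), the integer matrix $A=MI-\mathbf 1\mathbf 1^\top-YY^\top$ is $M$ times an orthogonal projection. So its entries lie in $[-M,M]$. Form a matrix $X_0$ from three kinds of $\pm1$ columns:

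1. the columns of $Y'$;
2. for each $\rho'\in[M]$, a column whose sum over the class $\rho$ is $2A_{\rho\rho'}$ for all $\rho$;
3. for each $\rho$ and $m<m'$, two columns with all class sums zero whose difference is $2(e_{\rho m}-e_{\rho m'})$.

There are at most $4M^3$ columns. All have sum zero, and those of kinds 2 and 3 are orthogonal to the columns of $Y'$.

Let $g\perp\mathbf 1$ be nonzero. Decompose it orthogonally as $g_1+g_2+g_3$. Here $g_1$ lies in the column span of $Y'$, $g_2$ is constant on classes with values $\gamma\in\operatorname{range}A$, and $g_3$ has zero class sums.

The part $g_1$ is a combination of columns of kind 1 with coefficient norm at most $|g|$. The combination of columns of kind 2 with coefficients $\gamma$ has class means $\gamma$. Its norm is at most $|\gamma|\sqrt{MN}\le M|g|$, and $|\gamma|\le|g|$. After subtracting $g_1$ and this combination from $g$, there remains a vector $w$ with zero class sums and $|w|\le(M+1)|g|$. The identity
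$$w=\sum_\rho\sum_{m<m'}\frac{w_{\rho m}-w_{\rho m'}}{2M}\,(e_{\rho m}-e_{\rho m'})$$
represents it by columns of kind 3 with coefficient norm at most $|w|$.

Altogether $g=X_0\xi$ with $|\xi|<2M|g|$. From $|g|^2=\xi\cdot X_0^\top g$ we obtain $|X_0^\top g|>|g|/(2M)$. Repeating every column at least $4M^2N$ times yields (1). This needs at most $32M^7\le r^{57}$ columns, and further copies preserve (1). □

**PROOF OF THEOREM 3.5.** Let $t=\lfloor n^{1/27360}\rfloor$. Then $r^{57}=t^{27360}\le n$, and $n^c\le t$ for large $n$. Let $p$ be uniform on the set $Z$ of rows of the matrix in Lemma 5.5. It is a strict local maximizer by Proposition 3.1 (b). For $z\in Z$, let $y(z)$ be the corresponding row of $Y'$.

Let $q\in\mathcal B(n,k)$ with $k\le t$, and take the labelling $h$ from Proposition 3.2 (a). Apply Lemma 5.4 to the vectors
$$v_l=\sum_{z\in Z}h_l(z)\,y(z),\qquad l=1,\dots,k,$$
whose entries are bounded by $N\le r^{17}$.

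Define $p^*$ as follows. Draw $z$ uniformly from $Z$, and then draw $x$ from $K_{y(z)}$. In $(z,h(z))$, replace every copy of $y_i(z)$ by $x_i$, and keep all other coordinates. If $u$ is any of the kept visible coordinates, then
$$\mathbb Ex=T\langle y\rangle=0,\qquad\mathbb Exx^\top=I,\qquad\mathbb E(ux)=T\,\mathbb E(uy)=0,\qquad\mathbb E(h_lx)=\frac{Tv_l}N=\frac{v_l}N.$$
These are the same values as with $y$ in place of $x$. Moments that do not involve $x$ are unchanged. Thus $p^*$ matches $p^h$.

Since $H(p^*)\ge H(x\,|\,z)\ge r/5$, we conclude that
$$D(p\,\|\,q)\ge r/5-t\ln2-\ln N\ge r/6\ge n^{1/60}$$
for large $n$. Finally, $D(p\,\|\,\cdot)$ is continuous at $p$, so $p$ is not captured. □

**PROOF OF COROLLARY 3.6.** The first statement is given by (3). For the second, let $Z$ be the support of the maximizer $p$ in Theorem 3.5. It is affinely independent by Proposition 3.1 (a). Suppose that the ground states of $E$ project onto $Z$, with $d(z)$ of them above $z$. As $\beta\to\infty$, the energies $\beta E+\sum_z\lambda_z(x)\ln d(z)$ give visible marginals that converge to $p$. So there are more than $n^c$ hidden neurons. □

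**PROOF OF THEOREM 3.7.** *Upper bounds.* A local maximizer has support $\{z_1,\dots,z_N\}$ with $N\le n+1$. Every distribution with $N$ support points is captured by a restricted Boltzmann machine with $N+1$ hidden neurons (Le Roux & Bengio, 2008). This bounds $k_{\mathcal R}(n)$.

For $k_{\mathcal A}(n)$, let $h_l\in\{0,1\}$, $l<N$, indicate that the index of the support point exceeds $l$. These variables form a Markov chain, and $x=z_1+\sum_lh_l(z_{l+1}-z_l)$. All kernels involved are limits of logistic kernels.

*Lower bounds.* Let $N=2\lfloor n/C_1\rfloor$ for a large constant $C_1$. Choose the $n$ columns of an $N\times n$ matrix $X$ independently and uniformly among the $\pm1$ vectors with sum zero. Up to the factor $\sqrt{(N-1)/N}$, such a column is isotropic in $\mathbf 1^\perp$. It is uniformly subgaussian, since it can be generated by a random perfect matching and an independent sign on each pair.

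An $n\times d$ matrix with independent, isotropic, uniformly subgaussian rows has least singular value at least $\sqrt n-C\sqrt d-u$ with probability at least $1-2e^{-c_0u^2}$ (Vershynin, 2012, Theorem 5.39). With $u=\sqrt N$, it follows that (1) holds with probability tending to one.

Let $\ell=\lfloor\varepsilon N\rfloor$ for a small constant $\varepsilon>0$, and let $k=\lfloor\ell/8\rfloor$. Consider two events.

1. On some $\ell$ columns, fewer than $N/2$ rows are different from all other rows.
2. There are a list of $2\ell$ columns, a set of $N/2$ rows, and a labelling with $k$ bits with the following property. On these rows, each of the last $\ell$ columns is the sign of an affine function of the labels and the earlier columns in the list.

First suppose that all entries of $X$ are independent and uniform. In the first event, at least $N/4$ rows repeat an earlier row on the chosen columns. Its probability is at most $2^{n+N}(N2^{-\ell})^{N/4}$.

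Affine functions on $\mathbb R^d$ produce at most $2\sum_{i\le d}\binom{N/2}{i}$ sign patterns on $N/2$ points (Cover, 1965). For $d\le3\varepsilon N$ and small $\varepsilon$, this is at most $2^{N/4}$. So the second event has probability at most $n^{2\ell}2^{N+Nk}2^{-N\ell/4}$.

Both bounds are $2^{-\Omega(N^2)}$. Conditioning on zero column sums multiplies them by at most $(N+1)^n$. Hence some $X$ satisfies (1) and avoids both events. Let $p$ be the corresponding strict local maximizer, with support $Z$.

Suppose that $\mathcal A(n,k)$ captures $p$. After passing to a subsequence, the graph is fixed and the joint distributions converge to some $\tilde p$. Choose labels with $\tilde p(z,h(z))>0$. Order all neurons so that parents precede children, and list the first $2\ell$ visible neurons. At least $N/2$ rows $z$ are determined by the first $\ell$ of them.

Take such a row $z$ and a neuron $v$ among the next $\ell$. Under $\tilde p$, given that all neurons before $v$ agree with $(z,h(z))$, the state of $v$ is $z_v$ with probability one. Far enough along the sequence, the kernel of $v$ therefore gives $z_v$ probability greater than $1/2$, for all these $z$ and $v$. This is the second event, a contradiction.

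Suppose that $\mathcal R(n,k)$ captures $p$, and choose $\tilde p$ and $h$ in the same way. Given the hidden state $h(z)$, the visible neurons are independent and logistic. So the limiting conditional distribution is supported on a subcube that contains $z$ and lies in $Z$. Since rows differ in more than $N/2$ positions, this subcube is $\{z\}$. Every column is then the sign of an affine function of the labels, and we again obtain the second event. □

**PROOF OF THEOREM 3.8.** (a) Add $M$ neurons that indicate which input is present, and regard them as visible for the moment. By Proposition 3.1 (a), the extended distribution has an affinely independent support with at most $M+n$ points. Apply Theorem 3.4 and then declare the added neurons hidden.

(b) Put $m=|\partial|$, $M=2^m$, and $\ell=\lfloor M/(8m)\rfloor$. On $\mathcal C(p^\partial)$ we have
$$I^V=\sum_{v\notin\partial}H(v)-H(V\setminus\partial\,|\,\partial)\le n\ln2,$$
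with equality if every neuron outside $\partial$ is a balanced function of the input. Let $\ell$ of these neurons be arbitrary balanced functions, and let the others copy the first input neuron. This gives at least $(2^M/(M+1))^\ell$ global maximizers.

Suppose that all of them are captured with $k\le\ell/2$ hidden neurons. For each one, record the labelling from Proposition 3.2 (b), as a function of the input. Record also the second moments of the $\ell$ functions with each other, with the inputs, and with the labels. There are at most $2^{Mk}(M+1)^{\ell(\ell+m+k)}$ possible records.

If two maximizers have the same record, their labelled distributions match. By Proposition 3.2 (b), the two maximizers are then equal. Hence
$$\ell\big(M-\log_2(M+1)\big)\le Mk+\ell(\ell+m+k)\log_2(M+1)\le\big(\tfrac{11}{16}+o(1)\big)M\ell.$$
This is false for large $n$. Since $\ell/2\ge n/(40\log_2n)$, the claim follows. □
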